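# KWIK linear regression in nearly linear time and memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an algorithm for KWIK (Knows What It Knows) linear regression in $n$ dimensions that uses $\tilde O(n)$ operations per step and $\tilde O(n)$ bits of memory. Earlier algorithms are at least quadratic in both resources. For bounded weights and noise, ours answers "I don't know" $O(n\epsilon^{-4}\log\frac{n}{\delta\epsilon})$ times over an infinite horizon, a logarithmic factor below the bound of Walsh, Szita, Diuk and Littman. We show that for every inverse-polynomial accuracy $\epsilon$, this rate is optimal up to its logarithm among learners with $n^{3/2-\Omega(1)}$ bits. When $\delta=1/n$ it is optimal up to a constant. The rate $\tilde O(n/\epsilon^2)$ of second-order methods is shown to require nearly quadratic memory. Given that much memory, we attain it over an infinite horizon, with nearly linear work on every step that yields a prediction.

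## 1 Introduction

A KWIK learner [18] must either predict accurately or admit that it cannot. For linear functions, fitting the weights is cheap, since a gradient step takes $O(n)$ operations. The expensive part is deciding whether the fit can be trusted at a new input. Existing algorithms decide by consulting an $n\times n$ covariance matrix, which is impractical when there are many features.

Strehl and Littman [23] gave a KWIK regression algorithm that abstains $\tilde O(n^3/\epsilon^4)$ times. Walsh, Szita, Diuk and Littman [24, Theorem 2.1] reduced this to $\tilde O(n/\epsilon^4)$, with $\Theta(n^2)$ operations per step. Cesa-Bianchi, Gentile and Orabona [10] obtained $\tilde O(n/\epsilon^2)$ at the same quadratic cost, with logarithmic factors that grow with the horizon.

Our first contribution is an algorithm that needs no covariance matrix. To our knowledge, it is the first for this problem with subquadratic memory. Our second is a pair of lower bounds showing that $n/\epsilon^4$ is the true rate for learners with small memory. The table summarizes the results when the weight norm and the noise level are constant, with $\Lambda=\Theta(\log\frac n{\delta\epsilon})$.

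| | Abstentions | Operations per step | Memory |
|---|---|---|---|
| [24] | $O(n\epsilon^{-4}\Lambda^2)$ | $\Theta(n^2)$ | $\Theta(n^2)$ numbers |
| [10], finite horizon | $\tilde O(n\epsilon^{-2})$ | $\Theta(n^2)$ | $\Theta(n^2)$ numbers |
| Theorem 2.1 | $O(n\epsilon^{-4}\Lambda)$ | $\tilde O(n)$ | $\tilde O(n)$ bits |
| Theorem 5.2 | $O(n\epsilon^{-2}\Lambda\log\frac1\epsilon)$ | $\tilde O(n)$, or $\tilde O(n^2)$ when abstaining | $\tilde O(n^2)$ numbers |
| Theorem 3.1 | $\Omega(n\epsilon^{-4}\log\frac1\delta)$ | any | $n^{3/2-\Omega(1)}$ bits |
| Theorem 4.1 | $\Omega(n\epsilon^{-2}\min\{\epsilon^{-2},n/\sqrt B\})$ | any | $B\ge n$ bits |

## 2 KWIK Linear Regression

An unknown $\theta^*\in\mathbb R^n$ satisfies $\|\theta^*\|\le M$. At step $t$ the learner receives $x_t$ with $\|x_t\|\le1$, and outputs a number $\hat y_t$ or the symbol $\perp$. It then observes $z_t=x_t^T\theta^*+\eta_t$. As in Algorithm 1 of [24], the label is revealed at every step. Section 5.1 treats labels that are revealed only after a $\perp$.

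The noise is independent of the learner's coins and satisfies
$$\mathbb E[e^{\lambda\eta_t}\mid\eta_1,\dots,\eta_{t-1}]\le e^{\lambda^2S^2/2}\quad\text{for all }\lambda\in\mathbb R.$$
This covers martingale differences bounded by $S$ and Gaussian noise of variance $S^2$. For deterministic weights $c_i$, it gives
$$\Pr\Big(\Big|\sum_i c_i\eta_i\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{2S^2\sum_ic_i^2}\Big).\tag{1}$$

A learner is *accurate* if, for every $\theta^*$, input sequence and noise process, with probability at least $1-\delta$ all its numerical predictions satisfy $|\hat y_t-x_t^T\theta^*|\le\epsilon$. We assume $\epsilon\le M$ and $\delta\le1/16$.

The input sequence is arbitrary but fixed in advance. The theorem of [24] needs this assumption too, because its proof applies (1) with weights that depend on later inputs. To see that the assumption cannot be dropped there, take $\theta^*=0$ and noise $\pm1$. Present each coordinate vector $m$ times, where $m$ is the least odd integer exceeding the reciprocal of their threshold $\alpha_0$. Their algorithm now regards every unit vector as known, while its estimate has $\|\hat\theta\|\ge\sqrt n/(m+1)$. For fixed $\epsilon,\delta,M$ we have $m=O(\log n)$, so for large $n$ it mispredicts the adaptively chosen input $\hat\theta/\|\hat\theta\|$.

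### 2.1 An Algorithm Without a Covariance Matrix

Suppose gradient descent with step size $\gamma\le1$ starts at $0$ and is trained on $(x_1,z_1),\dots,(x_m,z_m)$. Put $A_i=I-\gamma x_ix_i^T$ and $P_i=A_m\cdots A_{i+1}$, with $P_m=I$. The error of the resulting $\theta$ at an input $x$ is
$$x^T(\theta-\theta^*)=-x^TP_0\theta^*+\gamma\sum_{i=1}^m(x^TP_ix_i)\eta_i.\tag{2}$$

A small step size controls the second term. The first is at most $M\|P_0^Tx\|$. We cannot store $P_0$, but we can store $P_0G_0$ for a thin random matrix $G_0$, and this suffices to estimate $\|P_0^Tx\|$. The columns of $P_0G_0$ are randomly initialized runs of gradient descent on zero labels.

Accordingly, a *unit* with parameter $\ell\ge1$ uses
$$r=\lceil11\ell\rceil,\qquad\gamma=\min\Big\{1,\frac{\epsilon^2}{18S^2\ell}\Big\}.$$
It stores $\theta\in\mathbb R^n$, initially $0$, and $G\in\mathbb R^{n\times r}$, initially filled with independent uniform signs. It *knows* $x$ if
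$$\|G^Tx\|\le\frac{\epsilon\sqrt r}{6M},$$
and its prediction is then $x^T\theta$. *Training* it on $(x,z)$ means setting
$$\theta:=\theta+\gamma x(z-x^T\theta),\qquad G:=G-\gamma x(x^TG).$$

Over an infinite horizon, a single unit will eventually be misled by the noise. We therefore start more cautious units as time passes, and use a unit only when its successor cannot answer. Define
$$K(\ell)=\frac{36nM^2}{\epsilon^2}\max\Big\{1,\frac{18S^2\ell}{\epsilon^2}\Big\},\qquad\Lambda=\ln\frac{18K(1)}\delta=O\Big(\log\frac{n(M+S)}{\delta\epsilon}\Big).$$

> **Algorithm 1** KWIK regression with nearly linear memory
>
> **initialize:** let $\ell_j=2^{j+1}\Lambda$ for $j\ge0$, and start unit $0$ with parameter $\ell_0$.
>
> **for** $t=1,2,\dots$
> 1. If $t$ is the first step exceeding $e^{\ell_j/2}$, start unit $j+1$ with parameter $\ell_{j+1}$ and fresh signs.
> 2. Observe $x_t$. If some started unit knows $x_t$, output the prediction of the highest-numbered such unit. Otherwise output $\perp$.
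> 3. Observe $z_t$ and train every started unit on $(x_t,z_t)$.

**Theorem 2.1** *Algorithm 1 is accurate. On every run, over the whole infinite horizon, its number of $\perp$s is at most*
$$K(2\Lambda)=\frac{36nM^2}{\epsilon^2}\max\Big\{1,\frac{36S^2\Lambda}{\epsilon^2}\Big\}.$$
*Step $t$ takes $O(n(\Lambda+\log t))$ operations. For noise bounded by $S$, these guarantees hold with the state at step $t$ rounded to $O(n(\Lambda+\log t)^2)$ bits.*

For constant $M$ and $S$, this saves a logarithm in the bound of [24] and a factor of nearly $n$ in time and memory. Apart from starting units, the running time is proportional to the number of nonzero entries of $x_t$ rather than to $n$. For large $M$, our bound has a product where that of [24] has a maximum. Section 3 shows that small memory forces this product.

### 2.2 Proof of Theorem 2.1

We first record a standard property of random signs [2].

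**Lemma 2.2** *Let $\Xi$ be an $n\times r$ matrix of independent uniform signs, with $r\ge11\ell$, and fix $v\in\mathbb R^n$. Each of the inequalities $\|\Xi^Tv\|\ge\frac12\sqrt r\|v\|$ and $\|\Xi^Tv\|\le2\sqrt r\|v\|$ fails with probability at most $e^{-\ell}$.*

*Proof.* Let $\|v\|=1$, and let $Y$ be the square of one coordinate of $\Xi^Tv$. Since $\mathbb EY=1$ and $\mathbb EY^2\le3$, we have $\mathbb Ee^{-Y/4}\le1-\frac14+\frac3{32}\le e^{-5/32}$. The coordinate is 1-sub-Gaussian, so $\mathbb Ee^{Y/4}\le\sqrt2$. Markov's inequality bounds the two failure probabilities by $e^{-3r/32}$ and $(\sqrt2/e)^r$. ∎

**Lemma 2.3** *A unit with parameter $\ell$ has the following properties.*

*(a) On every run, it is trained at most $K(\ell)$ times on an input that it does not currently know.*

*(b) Fix the steps on which it is trained, and an input $x$. The probability that it then knows $x$ and errs on $x$ by more than $\epsilon$ is at most $3e^{-\ell}$.*

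*Proof.* Both parts use the fact that, for every $v$,
$$\|A_iv\|^2=\|v\|^2-\gamma(2-\gamma\|x_i\|^2)(x_i^Tv)^2\le\|v\|^2-\gamma(x_i^Tv)^2.\tag{3}$$

(a) Apply (3) to the columns of $G$. The quantity $\|G\|_F^2$ starts at $nr$ and never increases. Training on an unknown input lowers it by more than $\gamma r\epsilon^2/(36M^2)$. This can happen at most $36nM^2/(\gamma\epsilon^2)=K(\ell)$ times.

(b) Now apply (3) backwards in time. The vectors $v_i=P_i^Tx$ satisfy $v_m=x$ and $v_{i-1}=A_iv_i$. Telescoping gives
$$\sum_i(\gamma x_i^Tv_i)^2\le\gamma\|x\|^2\le\gamma.$$
By (1), the noise term of (2) exceeds $\epsilon/3$ in absolute value with probability at most $2e^{-\ell}$.

Also $G^Tx=G_0^Tv_0$, where $v_0$ is deterministic. By Lemma 2.2, except with probability $e^{-\ell}$,
$$|x^TP_0\theta^*|\le M\|v_0\|\le2M\|G^Tx\|/\sqrt r.\tag{4}$$
If the unit knows $x$, this is at most $\epsilon/3$. ∎

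**Abstentions.** The algorithm outputs $\perp$ only if unit $0$ does not know the input. Lemma 2.3(a) gives the bound $K(\ell_0)=K(2\Lambda)$.

**Accuracy.** Let $I_j$ consist of the steps before unit $j+1$ starts and the later steps at which unit $j+1$ does not know the input. Unit $j$ supplies the prediction only at steps of $I_j$. Using Lemma 2.3(a) and the inequalities $K(2\ell)\le2\ell K(1)$ and $\ell\le e^{\ell/2}$,
$$|I_j|\le e^{\ell_j/2}+K(2\ell_j)\le3K(1)e^{\ell_j/2}.$$
The set $I_j$ is determined by the signs of unit $j+1$, which are independent of the noise and of the signs of unit $j$. Condition on them and apply Lemma 2.3(b) to unit $j$ at each step of $I_j$. The probability of any error is at most
$$\sum_{j\ge0}9K(1)e^{-\ell_j/2}=9K(1)\sum_{j\ge0}e^{-2^j\Lambda}\le18K(1)e^{-\Lambda}=\delta.$$

**Time.** If unit $j\ge1$ has started by step $t$, then $\ell_j<4\ln t$. The started units therefore hold $O(\Lambda+\log t)$ vectors in total, and each vector costs $O(n)$ operations.

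**Precision.** Let $\rho_i$ be the largest power of two not exceeding $\epsilon/(20M\sqrt n\,i^2)$. After a unit's $i$th update, round the changed entries of $G$ and $\theta/M$ toward zero to multiples of $\rho_i$. Rounding does not increase $\|G\|_F$, so Lemma 2.3(a) still holds.

Each $A_i$ is a contraction. Hence $\theta/M$ and each column of $G$ stay within $\sum_i\sqrt n\rho_i\le\epsilon/(12M)$ of their exact values. If the rounded unit knows $x$, the exact matrix has $\|G^Tx\|\le\epsilon\sqrt r/(4M)$, so (4) is at most $\epsilon/2$. The total error is at most $\epsilon/2+\epsilon/3+\epsilon/12<\epsilon$, and Lemma 2.3(b) still holds.

Finally, the entries of $G$ are at most $\sqrt n$ in absolute value, and (2) gives $\|\theta\|\le3M+tS$. So $O(\Lambda+\log t)$ bits per entry suffice. This proves Theorem 2.1. ∎

For unbounded noise, clip $|z_t|$ at $M+S\sqrt{2\ln(4t^2/\delta)}$. This gives the same bit bound and changes the run with probability at most $\delta$.

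## 3 Lower Bound 1: Optimality for Small Memory

Put
$$N^*=\frac{nM^2}{\epsilon^2}\Big(1+\frac{S^2}{\epsilon^2}\ln\frac1\delta\Big).$$
A *$B$-bit learner* carries at most $B$ bits from one step to the next during the first $N^*$ steps. It knows the step number, has free access to an unlimited random string, and may perform any measurable computation within a step. It sees every label, so our lower bounds also apply when labels follow only a $\perp$.

**Theorem 3.1** *For all $A\ge1$ and $\beta\in(0,\frac12)$ there is $c>0$ such that the following holds whenever $n\ge1/c$, $3\le M/\epsilon\le n^A$ and $B\le n^{3/2-\beta}$. Every $B$-bit learner that is accurate under Gaussian noise of variance $S^2\ge0$ outputs at least $cN^*$ $\perp$s in expectation on some input sequence. If $S\ge12\epsilon$, the same holds for learners that are accurate under noise bounded by $S$.*

Suppose $\delta=1/n$, and that $M/\epsilon$, $S/\epsilon$ and the horizon $T\ge N^*$ are polynomial in $n$. Then Algorithm 1 uses $O(n\log^2n)$ bits and outputs $O(N^*)$ $\perp$s. The optimal number of $\perp$s is therefore $\Theta(N^*)$ for every memory budget from that size up to $n^{3/2-\beta}$.

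The proof builds about $nM^2/\epsilon^2$ inputs, each of which appears to a small-memory learner to lie at distance $3\epsilon/M$ from the span of its predecessors. At most $n$ of them can really do so. Below, KL denotes relative entropy in nats, $I$ denotes mutual information, and distances between laws are in total variation.

### 3.1 Two Lemmas on Random Subspaces

For a subspace $E$ and a unit vector $x$, define
$$a=\|\Pi_Ex\|,\qquad b=\sqrt{1-a^2},\qquad v=\Pi_Ex/a,\qquad u=(v-ax)/b.\tag{5}$$
Then $u$ is a unit vector orthogonal to $x$, and $v=ax+bu$ is a unit vector in $E$. The first lemma says that a short description of $E$ reveals little about $u$.

**Lemma 3.2** *Let $E$ be a uniform $k$-dimensional subspace of $\mathbb R^m$, with $2\le k\le m/2$. Let $\sigma$ take at most $2^B$ values and depend arbitrarily on $E$. Let $x$ be a uniform unit vector independent of $(E,\sigma)$. Then, given $x$ alone, $u$ is uniform on the unit sphere of $x^\perp$, and*
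$$I(\sigma;u\mid x)\le\frac{2B}k,\qquad\Pr\Big(a^2\notin\Big[\frac k{2m},\frac{3k}{2m}\Big]\Big)\le\frac8k.$$

*Proof.* Uniformity follows from rotation invariance. The variable $a^2$ has law $\mathrm{Beta}(\frac k2,\frac{m-k}2)$, with mean $k/m$ and variance at most $2k/m^2$. Chebyshev's inequality gives the last claim.

Write $x=av+bv'$. Given $(E,\sigma)$, the variables $a,v,v'$ are independent, and $v,v'$ are uniform on the spheres of $E$ and $E^\perp$. Thus $a$ is independent of $(\sigma,v,v')$. As $(x,u)$ is a function of $(a,v,v')$, we get $I(\sigma;u\mid x)\le I(\sigma;v,v')$.

Given $(E,\sigma)$, draw $O\in SO(m)$ uniformly subject to its first $k$ columns spanning $E$. Its marginal law is the Haar measure $\mu$. For $i\le k$, let $Y_i$ be the pair of columns $i$ and $k+i$. Each $(\sigma,Y_i)$ has the law of $(\sigma,(v,v'))$.

We use the following inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey [6, Proposition 10]. If nonnegative functions $f_i$ on $SO(m)$ depend on pairwise disjoint sets of columns, then
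$$\int\prod_if_i^{1/2}\,d\mu\le\prod_i\Big(\int f_i\,d\mu\Big)^{1/2}.$$
Let $\nu$ be the law of $O$ given a value of $\sigma$. Let $f_i$ be the density of the law of $Y_i$ under $\nu$ relative to its law under $\mu$. The variational formula for relative entropy gives
$$\frac12\sum_i\int\ln f_i\,d\nu\le\mathrm{KL}(\nu\|\mu)+\ln\int\prod_if_i^{1/2}\,d\mu\le\mathrm{KL}(\nu\|\mu).$$
Averaging over $\sigma$ yields $k\,I(\sigma;v,v')\le2I(\sigma;O)\le2B$. ∎

The second lemma says that orthogonality to a poorly known vector is hard to notice. It is a total-variation form of the sampling theorem of Klartag and Regev [16], and our proof uses their combination of spherical harmonics and hypercontractivity.

**Lemma 3.3** *Let $p\ge3$ and $1\le q\le p/2$. Let $u$ be a random unit vector in $\mathbb R^p$ whose law has relative entropy $\kappa$ with respect to the uniform law. Given $u$, let $X$ be a uniform orthonormal $q$-frame in $u^\perp$. Then the law of $X$ is within $22\zeta$ of that of a uniform $q$-frame, where $\zeta=\sqrt{(1+\kappa)/\sqrt p}$.*

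*Proof.* Suppose first that $u$ has a density $f\le e^s$, with $s$ a positive integer. The density of $X$ is the average $\bar f(X)$ of $f$ over the unit sphere of $X^\perp$, a space of dimension $h=p-q$. Expand $f=\sum_if_i$ in spherical harmonics. For a uniform frame, the Funk–Hecke formula gives
$$\mathbb E\bar f^2=\sum_i\lambda_i\|f_i\|_2^2,\qquad\lambda_i=\mathbb E\,Q_i(Z).$$
Here $Q_i$ is the Gegenbauer polynomial for $\mathbb R^p$ with $Q_i(1)=1$, and $Z$ is the inner product of two independent uniform unit vectors in $\mathbb R^h$.

The odd terms vanish. For the even terms, write $(\cdot)_j$ for the rising factorial. Then
$$Q_{2j}(Z)={}_2F_1\big(-j,\,j+\tfrac p2-1;\,\tfrac{p-1}2;\,1-Z^2\big),\qquad\mathbb E(1-Z^2)^i=\frac{((h-1)/2)_i}{(h/2)_i}.$$
Taking expectations term by term and applying the Pfaff–Saalschütz identity gives
$$\lambda_{2j}=\frac{(1/2)_j\,(q/2)_j}{((p-1)/2)_j\,(h/2)_j}.$$
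As $q\le h$, these numbers are nonincreasing in $j$, and $\lambda_{2j}\le(3j/p)^j$.

Beckner's inequality [7] states that $\sum_i\tau^i\|f_i\|_2^2\le\|f\|_{1+\tau}^2$ for $0\le\tau\le1$. The right side is at most $e^{2s\tau}$. Choosing $\tau=j/s$ gives $\|f_{2j}\|_2^2\le(es/j)^{2j}$ for $1\le j\le s$. For the remaining terms we use $\|f\|_2^2\le e^s$. If $46s^2\le p$, then
$$\mathbb E(\bar f-1)^2\le\sum_{j=1}^s\Big(\frac{23s^2}p\Big)^j+\Big(\frac{3es}p\Big)^s\le\frac{55s^2}p.$$
So the distance is at most $7s/\sqrt p$. This bound holds trivially if $46s^2>p$.

For a general density $f$, we may assume $\zeta\le1/2$. Take $s=1+\lceil\zeta\sqrt p\rceil\le3\zeta\sqrt p$. Since $\mathbb E(\ln f(u))_+\le\kappa+1$, the event $f(u)>e^{s-1}$ has probability at most $\zeta$. Conditioning on its complement moves the law by at most $\zeta$ and leaves a density at most $e^s$. The distance is therefore at most $\zeta+21\zeta$. ∎

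### 3.2 Deceptive Sequences

A *program* reads vectors one at a time and updates a $B$-bit state by deterministic measurable maps, which may depend on the step. Its *view* of $(x_1,\dots,x_t)$ is the pair consisting of $x_t$ and its state just before reading $x_t$.

Call a random sequence of unit vectors $x_1,\dots,x_N$ *$(\alpha,\xi)$-deceptive* if, for each $t\le N$, there are jointly random unit vectors $x_1',\dots,x_t'$ (the *alternative*) and $v$ (the *witness*) such that:

1. almost surely, $v^Tx_s'=0$ for all $s<t$, and $v^Tx_t'\ge\alpha$;
2. for every program, the laws of its views of $(x_1,\dots,x_t)$ and $(x_1',\dots,x_t')$ are within $\xi$.

The standard basis is $(1,0)$-deceptive. The next lemma makes a deceptive sequence $J$ times longer while dividing $\alpha$ by only $\sqrt{8J}$.

**Lemma 3.4** *Let $d\ge2$ and $1\le J\le d$ be integers. If $\mathbb R^d$ has an $(\alpha,\xi)$-deceptive sequence of length $N$, then $\mathbb R^{4d}$ has an $(\alpha/\sqrt{8J},\,\xi+\xi')$-deceptive sequence of length $JN$, where*
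$$\xi'=22\sqrt{\frac{1+2BJ/d}{\sqrt d}}+\frac{8J}d.$$

*Proof.* Let $k=\lfloor2d/J\rfloor\ge\max\{2,d/J\}$. Draw a uniformly random chain of subspaces $W_0\subset\dots\subset W_J\subseteq\mathbb R^{4d}$ with $\dim W_j=2d+jk$. Given the chain, draw independent uniform linear isometries $U_j:\mathbb R^d\to W_j$. The new sequence has $J$ *windows*. Window $j$ is the image under $U_j$ of an independent copy of the given sequence.

Fix position $t$ of window $j$. We construct its alternative by two replacements, both of which leave the earlier windows unchanged.

First, replace the copy used in window $j$ by its own alternative $y_1',\dots,y_t'$, with witness $f$. Condition on the earlier windows and on $U_j$. A program reading window $j$ is then a program on $\mathbb R^d$, so its view moves by at most $\xi$.

Second, condition on $W_j$ and on $(y',f)$, and put $m=\dim W_j\in[2k,4d]$. The subspace $E=W_j\cap W_{j-1}^\perp$ is uniform in $W_j$. Let $\sigma$ be the program's state at the start of window $j$. Complete $f$ to an orthonormal basis of $\mathbb R^d$. Then $U_j$ is specified by the uniform unit vector $x=U_jf$ and by a uniform $(d-1)$-frame $X$ in $W_j\cap x^\perp$. The pair $(x,X)$ is independent of $(E,\sigma)$, and the view is a function of $(\sigma,x,X)$.

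Define $a,b,v,u$ by (5). Replace $X$ by a uniform frame in $W_j\cap\{x,u\}^\perp$, and call the resulting isometry $U_j'$. Apply Lemma 3.3 conditionally on $(\sigma,x)$, with $p=m-1\ge2d$ and $q=d-1$. By Lemma 3.2, the relative entropy $\kappa$ has mean at most $2B/k$. Jensen's inequality shows that the view moves by at most
$$22\sqrt{(1+2B/k)/\sqrt d}.$$

The witness is $v$. It lies in $E$, so it is orthogonal to all earlier windows. Moreover,
$$(U_j')^Tv=(U_j')^T(ax+bu)=af.$$
Hence $v^TU_j'y_s'=a\,f^Ty_s'$, which is zero for $s<t$ and at least $a\alpha$ for $s=t$.

Except with probability $8/k$, we have $a^2\ge k/(2m)\ge1/(8J)$. On the exceptional event, substitute any fixed sequence and witness satisfying condition 1. This moves the view by at most a further $8/k$. ∎

### 3.3 Proof of Theorem 3.1

**Lemma 3.5** *Suppose $\mathbb R^n$ has a $(3\epsilon/M,1/8)$-deceptive sequence of length $N\le nM^2/\epsilon^2$. Let $R=1+\lfloor S^2\ln(1/\delta)/(96\epsilon^2)\rfloor$. Under either noise model of Theorem 3.1, every accurate $B$-bit learner outputs at least $NR/4$ $\perp$s in expectation on some input sequence.*

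*Proof.* Present each vector in a *block* of $R$ consecutive copies. Every label below has mean $0$ or $3\epsilon$. In the bounded model, use independent labels with values $\pm S/2$, so that the noise is at most $S/2+3\epsilon\le S$.

The relative entropy of a mean-$0$ label with respect to a mean-$3\epsilon$ label is $9\epsilon^2/(2S^2)$ in the Gaussian model and $-\frac12\ln(1-36\epsilon^2/S^2)$ in the bounded model. Both are at most $24\epsilon^2/S^2$. (If $S=0$, then $R=1$ and this estimate is not needed.)

Fix $t$, and let $\mathcal A$ be the event that some prediction in block $t$ lies in $[-\epsilon,\epsilon]$. Consider three experiments:

- $\mathbb P_0$ uses the deceptive sequence and $\theta^*=0$.
- $\mathbb P_1$ uses its alternative for $t$ and $\theta^*=0$.
- $\mathbb P_2$ uses the alternative and $\theta^*=3\epsilon v/(v^Tx_t')$, which has norm at most $M$.

Under $\mathbb P_2$, the event $\mathcal A$ is an error, so $\mathbb P_2(\mathcal A)\le\delta$. Up to the last output of block $t$, the experiments $\mathbb P_1$ and $\mathbb P_2$ differ only in $R-1$ labels. Their relative entropy is therefore at most $\frac14\ln(1/\delta)$. By data processing,
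$$\mathbb P_1(\mathcal A)\ln\frac1\delta\le\frac14\ln\frac1\delta+\ln2,$$
so $\mathbb P_1(\mathcal A)\le1/2$.

When $\theta^*=0$, the labels are independent of the inputs. Conditioned on the labels and the random string, the learner is a program that reads one vector per block, and $\mathcal A$ is determined by its view. Thus $\mathbb P_0(\mathcal A)\le5/8$.

Under $\mathbb P_0$, a prediction outside $[-\epsilon,\epsilon]$ is an error. So block $t$ consists entirely of $\perp$s with probability at least $3/8-\delta\ge1/4$. Sum over $t$, and fix a realization of the sequence that achieves at least the average. ∎

To prove the theorem, put
$$D=\lceil4A/\beta\rceil,\qquad J=\Big\lfloor\tfrac18\big(M/(3\epsilon)\big)^{2/D}\Big\rfloor\le n^{\beta/2}.$$
If $J=0$, then $M/\epsilon$ is bounded in terms of $D$, and we apply Lemma 3.5 to the standard basis.

Otherwise, start from the standard basis in dimension $n_0=\lfloor n/4^D\rfloor$ and apply Lemma 3.4 $D$ times. Every application has $d\ge n_0=\Omega(n)$, so $BJ/d^{3/2}=O(n^{-\beta/2})$. For large $n$, the accumulated distance is at most $1/8$. The resulting sequence has $\alpha=(8J)^{-D/2}\ge3\epsilon/M$ and length
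$$n_0J^D\ge\frac{n_0M^2}{9\cdot16^D\epsilon^2}.$$
Lemma 3.5 now gives $\Omega(N^*)$ expected $\perp$s, with a constant depending only on $A$ and $\beta$. ∎

## 4 Lower Bound 2: The Fast Rate Needs Nearly Quadratic Memory

Lemma 3.3 is what limits the previous argument to $n^{3/2}$ bits. For larger memories, we leave the inputs unchanged and hide the alternative weight vector in the noise.

**Theorem 4.1** *There is an absolute constant $c>0$ such that the following holds for all $n$ and $B$, all $M\ge3\epsilon$ and all $S\ge\epsilon$. For every $B$-bit learner that is accurate under Gaussian noise of variance $S^2$, the expected number of $\perp$s on some input sequence is at least*
$$c\,\frac{nS^2}{\epsilon^2}\min\Big\{\frac{M^2}{\epsilon^2},\frac n{\sqrt{B+n}}\Big\}.$$

So Theorem 2.1 is also optimal, up to its logarithm, whenever $B+n\le n^2(\epsilon/M)^4$. Further, a bound of $CnS^2/\epsilon^2$ with $C<cM^2/\epsilon^2$ requires $B+n\ge(cn/C)^2$. In particular, a polylogarithmic $C$ requires nearly quadratic memory.

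*Proof.* Let $k=\lceil256\max\{n\epsilon^2/M^2,\sqrt{B+n}\}\rceil$. If $k>n/4$, the minimum in the theorem is bounded by a constant, and Lemma 3.5 for the standard basis suffices.

Otherwise let $J=\lfloor n/(2k)\rfloor$ and $R=1+\lfloor S^2/(3600\epsilon^2)\rfloor$. Draw a uniform chain $W_0\subset\dots\subset W_J$ with $\dim W_j=\lceil n/2\rceil+jk$. Window $j$ presents an independent uniform orthonormal basis of $W_j$, each vector in a block of $R$ copies. The total length is at most $N^*$ and at least $JRn/2=\Omega(n^2S^2/(k\epsilon^2))$, which is the claimed order. It suffices to show that, when $\theta^*=0$, each block consists entirely of $\perp$s with probability at least $1/4$.

**The alternative weights.** Fix a block of window $j$, with vector $x$, and define $\mathcal A$ as in Lemma 3.5. Condition on $W_j$, whose dimension is $m\ge3k$. Put $E=W_j\cap W_{j-1}^\perp$ and use the notation (5). Draw an independent $s>0$ with $s^2\sim\chi^2_{m-1}$, and set
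$$\tau=\frac{6\epsilon}{\sqrt k},\qquad\theta'=\frac{\tau s}b\,v=\tau s\Big(u+\frac ab\,x\Big).$$

By Lemma 3.2 and Chebyshev's inequality, except with probability $19/k$ we have $a^2\in[\frac k{2m},\frac{3k}{2m}]$ and $s^2\in[\frac m2,2m]$. On this good event $b^2\ge1/2$, and so
$$\|\theta'\|^2\le144\epsilon^2m/k\le M^2,\qquad3\epsilon\le x^T\theta'\le15\epsilon.$$

Let $\mathbb P_0$ use $\theta^*=0$ and let $\mathbb P_2$ use $\theta^*=\theta'$. Let $\mathbb P_1$ generate labels from $\theta'$ before the chosen block and from $0$ within it. Accuracy gives $\mathbb P_2(\mathcal A)\le\delta+19/k$.

On the good event, the first $R-1$ labels of the block contribute relative entropy at most $225(R-1)\epsilon^2/(2S^2)\le1/32$ between $\mathbb P_1$ and $\mathbb P_2$. By Pinsker's inequality,
$$\mathbb P_1(\mathcal A)\le\delta+\frac18+\frac{38}k.\tag{6}$$

**The earlier labels.** Fix the learner's random string, and let $\sigma$ be its state at the start of window $j$. Since $\theta'\perp W_{j-1}$, the pair $(\sigma,E)$ has the same law under $\mathbb P_0$ and $\mathbb P_1$, and it is independent of $s$ and of the basis.

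Given $x$, the vector $w=su$ is standard Gaussian on $W_j\cap x^\perp$. By Lemma 3.2 and the independence of $s$, its law given $(\sigma,x)$ has expected relative entropy at most $2B/k$ with respect to that Gaussian.

Let $g$ be an independent standard Gaussian on the same space. Put $\lambda=\tau\sqrt R/S$, so that $\lambda^2\le72/k$. The average label in an earlier block of this window, with vector $y$, can be generated as $(S/\sqrt R)\,y^Th$. Here $h=g$ under $\mathbb P_0$, and $h=g+\lambda w$ under $\mathbb P_1$. Given $x$, the other basis vectors and the deviations of the labels from their block averages are independent of $(\sigma,h)$, and have the same law in both experiments. It therefore suffices to compare the two laws of $(\sigma,x,h)$.

The Gaussian logarithmic Sobolev inequality implies that replacing $w$ by $\rho w+\sqrt{1-\rho^2}\,g$ multiplies its relative entropy with respect to $\mathcal N(0,I)$ by at most $\rho^2$ [5, Chapter 5]. Take $\rho^2=\lambda^2/(1+\lambda^2)$. Given $(\sigma,x)$, the law of $g+\lambda w$ then has expected relative entropy at most $2\lambda^2B/k$ with respect to $\mathcal N(0,(1+\lambda^2)I)$. That Gaussian in turn has relative entropy at most $m\lambda^4/4$ with respect to $\mathcal N(0,I)$. The inequalities of Pinsker and Jensen give
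$$|\mathbb P_0(\mathcal A)-\mathbb P_1(\mathcal A)|\le\frac{\sqrt{72B}+26\sqrt n}k\le\frac{35}{256}.$$

With (6), this yields $\mathbb P_0(\mathcal A)\le\frac3{16}+\frac{73}{256}<\frac12$. So the block consists entirely of $\perp$s with probability at least $1/2-\delta\ge1/4$. ∎

## 5 Extensions

We now adapt the algorithm to scarcer labels and to larger memory.

### 5.1 Learning from Abstentions Only

In the original KWIK protocol [18], a label is seen only after a $\perp$. Training a unit only on the inputs it does not know would make its training set depend on its own signs, and Lemma 2.3(b) would no longer apply. We instead let each unit select the data for the next one.

**Theorem 5.1** *Let $T\ge2$, $L=\lceil\log_2T\rceil$ and $\ell=\ln(5LT/\delta)$. There is a learner that sees labels only after a $\perp$, stores $O(nL\ell)$ numbers, and uses $O(nL\ell)$ operations per step. With probability at least $1-\delta$, over $T$ steps all its predictions are within $\epsilon$ and it outputs at most $24L(K(\ell)+\ell)$ $\perp$s.*

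*Proof.* Use independent units $1,\dots,L$, all with parameter $\ell$. At each step, visit them in the order $L,L-1,\dots$, stopping after the first one that knows the input. When unit $j$ is visited, *mark* it with probability $2^{-j}$, using a fresh coin. If some visited unit knows the input and no unit is marked, output that unit's prediction. Otherwise output $\perp$ and train the marked units.

Condition on all marking coins and on the signs of the units above $j$. This fixes the steps at which unit $j$ is visited and trained, because knowing an input does not depend on labels. By Lemma 2.3(b), the probability of any error is at most $3LTe^{-\ell}$.

Put $K=K(\ell)+\ell$. The coins tossed at visits where unit $j$ does not know the input are independent with bias $2^{-j}$. By Lemma 2.3(a), at most $K$ of them succeed. A Chernoff bound shows that there are at most $4K2^j$ such visits, except with probability $e^{-K}$.

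If this holds for all $j$, then each unit $j$ is visited at most $8K2^j$ times. For $j=L$ this follows from $T\le2^L$. By another Chernoff bound, the first $\lfloor8K2^j\rfloor$ visits to unit $j$ produce at most $16K$ marks, except with probability $e^{-K}$.

Every $\perp$ comes from a mark or from a visit at which unit $1$ does not know the input. Hence there are at most $16KL+8K$ of them. The total failure probability is at most $(3LT+2L)e^{-\ell}\le\delta$. ∎

### 5.2 Combining with a Second-Order Learner

We return to the protocol of Section 2. When quadratic memory is available, the steps at which Algorithm 1 would abstain can be passed to a ridge-regression learner in the style of [10]. That learner then faces only finitely many inputs.

**Theorem 5.2** *There is a learner that, with probability at least $1-2\delta$, makes only predictions within $\epsilon$ and outputs*
$$O\Big(n\log\frac{2M}\epsilon\cdot\max\Big\{1,\frac{S^2\Lambda}{\epsilon^2}\Big\}\Big)$$
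*$\perp$s over an infinite horizon. Step $t$ costs $O(n(\Lambda+\log t))$ operations, plus $O(n^2\Lambda)$ if the output is $\perp$. The learner stores $O(n^2+n(\Lambda+\log t))$ numbers.*

*Proof.* Let
$$K_0=K(2\Lambda),\quad\ell=\ln(6K_0^2/\delta)=O(\Lambda),\quad r=\lceil11\ell\rceil,\quad\omega=\min\{\epsilon^{-2},(2S^2\ell)^{-1}\}.$$
With sums taken over the combined learner's past $\perp$ steps, define
$$V=M^{-2}I+\omega\sum_sx_sx_s^T,\qquad\hat\theta=\omega V^{-1}\sum_sx_sz_s.$$

Maintain a matrix $F$ with $FF^T=V^{-1}$. Adding an input $x$ replaces $F$ by $F(I+\omega yy^T)^{-1/2}$, where $y=F^Tx$. This is a rank-one update. Initially and after each update, draw a fresh $n\times r$ sign matrix $\Xi$, and compute $H=F\Xi$ and $\hat\theta$.

Run Algorithm 1 and use its prediction whenever it makes one. Otherwise, output $x_t^T\hat\theta$ if $\|H^Tx_t\|\le\epsilon\sqrt r/4$, and $\perp$ if not. The resource bounds are immediate.

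Condition on the signs of Algorithm 1. This fixes the at most $K_0$ inputs that are passed on. Apply Lemma 2.2 to each of these inputs and each of the at most $2K_0$ sketches. Except with probability $4K_0^2e^{-\ell}$, every ridge prediction has $\|F^Tx_t\|\le\epsilon/2$ and every $\perp$ has $\|F^Tx_t\|\ge\epsilon/8$.

Suppose $\|F^Tx_t\|\le\epsilon/2$. The bias of the ridge prediction is $|x_t^TV^{-1}\theta^*|/M^2\le\epsilon/2$, because $V^{-1}\preceq M^2I$. The noise weights depend only on the inputs and the coins, and their squares sum to at most $\omega x_t^TV^{-1}x_t\le\omega\epsilon^2/4$. By (1), the noise term exceeds $\epsilon/2$ with probability at most $2e^{-\ell}$. The ridge learner thus adds at most $(4K_0^2+2K_0)e^{-\ell}\le\delta$ to the failure probability.

Each $\perp$ multiplies $\det V$ by at least $1+\omega\epsilon^2/64\ge\exp(\omega\epsilon^2/128)$. After $N$ of them, the trace of $V$ gives $\det(M^2V)\le(1+\omega M^2N/n)^n$. So $\phi=\omega\epsilon^2N/n$ satisfies
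$$\phi\le128\ln(1+\phi)+256\ln(M/\epsilon).$$
Hence $\phi=O(\log(2M/\epsilon))$, which is the stated bound on $N$. ∎

### 5.3 Future Work

Our bounds do not match everywhere. When $B\ge n^{3/2}$ and $\epsilon/M$ is well below $(B/n^2)^{1/4}$, Theorem 4.1 leaves a gap. We do not know whether Theorem 3.1 extends to $n^{2-\beta}$ bits.

It would also be useful to know how much memory is needed when inputs react to earlier labels and predictions, as they do in reinforcement learning. Our lower bounds apply in that setting, but our upper bounds do not.

## 6 Related Work

The closest algorithms are those of [23], [24] and [10]. For adaptive inputs, self-normalized confidence sets [1] yield $\tilde O(n^2/\epsilon^2)$ abstentions, and selective sampling in that setting is studied in [14]. All of these methods rely on second-order information. Sketching the covariance matrix [17] saves memory, with guarantees that depend on its spectral tail.

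Measuring novelty with randomly initialized predictors is the idea behind randomized priors [21] and random network distillation [9]. Ash et al. [3] approximate the elliptical bonus with an ensemble of regressors. Their guarantees assume exact least squares, and they note that these do not improve on quadratic cost per step.

Several of our tools are borrowed. Inequality (3) is the classical progress inequality for gradient descent [11]. The union bound over increasingly cautious units adapts the threshold sequence in the proof of [24]. Section 5.1 draws on Auer's use of layers to obtain independence [4] and on repeated uniform sampling [12]. Refreshing a sketch after each update, as in Section 5.2, appears in [15].

Memory lower bounds are known for estimating a regression vector from random samples [22, 20], for streaming linear prediction [13], and for convex optimization [19]. Closest in spirit is Blanchard's result [8] on the optimality of gradient descent for feasibility problems with small memory, which also uses a recursive construction. Those results concern the cost of finding a good vector. In our hard instances the zero vector is correct from the start, and the abstentions measure the cost of verifying its predictions.

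## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[2] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

[3] J. T. Ash, C. Zhang, S. Goel, A. Krishnamurthy, and S. Kakade. Anti-concentrated confidence bonuses for scalable exploration. *ICLR*, 2022.

[4] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

[5] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[6] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011. Numbering as in arXiv:0907.2858.

[7] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.

[8] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*, 2024.

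[9] Y. Burda, H. Edwards, A. Storkey, and O. Klimov. Exploration by random network distillation. *ICLR*, 2019.

[10] N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. *ICML*, 2009.

[11] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 1996.

[12] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[13] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[14] O. Dekel, C. Gentile, and K. Sridharan. Robust selective sampling from single and multiple teachers. *COLT*, 2010.

[15] S. Jiang, B. Peng, and O. Weinstein. The complexity of dynamic least-squares regression. *FOCS*, 2023.

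[16] B. Klartag and O. Regev. Quantum one-way communication is exponentially stronger than classical communication. arXiv:1009.3640; *STOC*, 2011.

[17] I. Kuzborskij, L. Cella, and N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. *AISTATS*, 2019.

[18] L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.

[19] M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

[20] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[21] I. Osband, J. Aslanides, and A. Cassirer. Randomized prior functions for deep reinforcement learning. *NeurIPS*, 2018.

[22] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

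[23] A. L. Strehl and M. L. Littman. Online linear regression and its application to model-based reinforcement learning. *NIPS*, 2007.

[24] T. J. Walsh, I. Szita, C. Diuk, and M. L. Littman. Exploring compact reinforcement-learning representations with linear regression. *UAI*, 2009.
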